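# Regularized penalty methods for the Poisson equation with partial observation and control bounds in $L_p$

Claude

*Autonomous unpublished manuscript*

## Strong convergence on simply connected plane domains, and a counterexample for $n\ge 7$

**Abstract:** We ask whether prox-regularized penalty methods converge in norm in the part of the domain where the state is not observed. The model is distributed control of the Poisson equation with Dirichlet conditions, no control cost, and pointwise control bounds in $L_p$, $p>2$. On a simply connected plane domain of class $C^2$, with summable penalty parameters and errors, the answer is positive, both for observation on a Lipschitz subdomain and for observation of the flux on a boundary arc. In the absence of state constraints the controls then converge strongly on the whole domain. No uniqueness, source condition or bang-bang structure is assumed. For $n\ge7$ and $2<p<(n+2)/4$ we construct a problem with observation on a spherical shell for which the convergence is only weak.

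**Keywords:** distributed control, partial observation, prox-regularization, penalty methods, strong convergence, harmonic approximation.

## 1. Introduction

When an elliptic system is controlled, or its sources are identified, the state can seldom be measured everywhere. Usually it is known on a subdomain, or through its flux on a piece of the boundary (cf. Lions, 1968). We study the following model. Let $\Omega\subset\mathbb R^n$ be a bounded domain with boundary $\Gamma$ of class $C^2$, let $A=-\Delta$, and let $Y=H^2(\Omega)\cap H_0^1(\Omega)$ carry the norm $\|Ay\|$. Here $\|\cdot\|$ and $((\cdot,\cdot))$ refer to $L_2(\Omega)$, and $\|\cdot\|_p$ to $L_p$. We write $|E|$ for Lebesgue measure, $t^\pm=\max\{\pm t,0\}$, and $c$ for constants which may change from line to line.

For given $f\in L_2(\Omega)$, the state $y\in Y$ solves

$$Ay=f+u, \tag{1}$$

and the admissible controls are

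$$U_{ad}=\{u:\ a\le u\le b\ \text{a.e.}\},\qquad a,b\in L_p(\Omega),\quad a\le b,\quad 2<p<\infty. \tag{2}$$

Let $C$ be a bounded linear operator from $Y$ to a Hilbert space $\mathcal H$, let $\kappa_d\in\mathcal H$, and let $G\subset Y$ be closed and convex. We assume that

$$\text{some pair }(\tilde y,\tilde u)\in\operatorname{int}G\times U_{ad}\text{ satisfies (1).} \tag{3}$$

**Problem 1** *Minimize $\|Cy-\kappa_d\|_{\mathcal H}^2$ over all $(y,u)\in G\times U_{ad}$ satisfying (1).*

The problem is solvable but, lacking a control cost, in general ill-posed. Hettich, Kaplan, Tichatschke (1997) penalize the state equation, add a proximal term in the control alone, and prove weak convergence to an optimal process. Weak convergence leaves open the possibility that the controls oscillate ever faster without losing amplitude.

For general convex functionals the proximal method can indeed fail to converge in norm (Güler, 1991; see also Hundal, 2004, Bauschke, Tung, 2026). The classical sufficient conditions, such as strong convexity or symmetry (Rockafellar, 1976, Brézis, Lions, 1978), are not available for Problem 1. Norm convergence can be enforced by changing the algorithm (Eicke, 1992, Solodov, Svaiter, 2000). For pointwise control bounds, Pörner, Wachsmuth (2016) report that they could not obtain it for the proximal method under conditions suited to such problems. They prove it for a Bregman iteration, provided the solution is unique or satisfies a source or active set condition. Haaf, Herzog (2026) analyse an entropic proximal method with observation on a subdomain, assuming a positive control cost.

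Our question is: *do the controls generated by the unmodified methods converge strongly where the state is not observed?* Three obstacles have to be dealt with:

- The objective does not see controls $\Delta\phi$ with $\phi$ supported in the unobserved region, so the optimal set can be infinite-dimensional.
- The sums of the adjoint states are harmonic in that region, but they are known to be bounded only on a measurable set. By Runge's theorem, this gives no compactness.
- Penalization and inexact minimization destroy the monotonicity of the objective values.

The answer turns out to depend on the dimension. Section 2 specifies the plane problem. Section 3 describes the methods and states the results, which are positive for $n=2$ (Theorems 1 and 2) and negative for $n\ge7$, $2<p<(n+2)/4$ (Theorem 3). The positive results are proved in Section 4, and the counterexample is constructed in Section 5.

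## 2. Statement of Problem 2

Let $n=2$. If $v\in Y$ and $\Delta v\in L_p(\Omega)$, then $v\in W^{2,p}(\Omega)\subset C^{1,\theta}(\bar\Omega)$, where $\theta=1-2/p$, and the corresponding norms are bounded by $c\|\Delta v\|_p$ (see Gilbarg, Trudinger, 2001).

We describe the place of observation by a non-empty closed set $\Sigma\subset\bar\Omega$. The observation and the state constraint are to act only there:

$$C\phi=0\ \text{ and }\ G+\phi=G\quad\text{for every }\phi\in Y\text{ vanishing near }\Sigma. \tag{4}$$

Moreover, for some $\gamma>0$,

$$|v|+|\nabla v|\le c\|Cv\|_{\mathcal H}^{\gamma}\ \text{ on }\Sigma\quad\text{whenever }v\in Y,\ \|\Delta v\|_p\le1, \tag{5}$$

$$|\{x\in\Omega:\ 0<\operatorname{dist}(x,\Sigma)<t\}|\le ct^\gamma\quad\text{for }t>0. \tag{6}$$

**Problem 2** *Solve Problem 1, where $\Omega\subset\mathbb R^2$ is simply connected and (4)–(6) hold.*

**Proposition 1** *Conditions (4)–(6) hold in the following two cases, provided $G$ satisfies (4), as $G=Y$ does:*

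(a) *$\Sigma\subset\Gamma$ is a closed arc of positive length and $Cy=\partial y/\partial n|_\Sigma\in L_2(\Sigma)$;*

(b) *$\Sigma=\bar\omega$ for a Lipschitz domain $\omega\subset\Omega$, and $Cy=y|_\omega\in L_2(\omega)$.*

Only (5) needs comment. In case (a), $v=0$ and $|\nabla v|=|Cv|$ on $\Sigma$, and one interpolates between $L_2(\Sigma)$ and $C^\theta(\Sigma)$. In case (b), one applies the Gagliardo–Nirenberg inequality between $L_2(\omega)$ and $W^{2,p}(\omega)$.

Case (a) is the inverse source problem with Cauchy data and prescribed bounds on the density.

## 3. The regularized penalty methods and their convergence

We recall the methods of Hettich, Kaplan, Tichatschke (1997).

**Method 1** *(One-step regularization) Choose $u^0\in U_{ad}$, $r_k\in[0,1]$ and $\varepsilon_k\ge0$. In step $k\ge1$, let $(\bar y^k,\bar u^k)$ minimize*

$$\Psi_k(y,u)=\|Cy-\kappa_d\|^2_{\mathcal H}+\frac1{r_k}\|Ay-f-u\|^2+\|u-u^{k-1}\|^2 \tag{7}$$

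*on $G\times U_{ad}$, and take $(y^k,u^k)\in G\times U_{ad}$ with*

$$\|(y^k,u^k)-(\bar y^k,\bar u^k)\|_{Y\times L_2(\Omega)}\le\varepsilon_k. \tag{8}$$

The value $r_k=0$ means that (1) is kept as a constraint, so the ordinary proximal method is included. The minimizer exists and is unique by strong convexity. The gradient stopping rule of the paper just cited implies (8), up to a factor $3/2$ in the tolerance (Lemma 1 there).

**Method 2** *(Multi-step regularization) On level $i$, repeat the step of Method 1 with fixed $r_{(i)},\varepsilon_{(i)}$ until $\|u^k-u^{k-1}\|\le\delta_i$, where $\delta_i>0$ is given. Then pass to level $i+1$.*

If all steps are numbered consecutively, Method 2 is an instance of Method 1. Our assumption on the parameters is

$$\sum_k(r_k+\varepsilon_k)<\infty. \tag{9}$$

The optimality conditions for (7) state that there is $q^k\in L_2(\Omega)$ with

$$A\bar y^k=f+\bar u^k-r_kq^k, \tag{10}$$

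$$((C\bar y^k-\kappa_d,C(y-\bar y^k)))_{\mathcal H}\ge((q^k,A(y-\bar y^k)))\quad\text{for }y\in G, \tag{11}$$

$$\nu^k(u-\bar u^k)\le0\ \text{ a.e. for }u\in U_{ad},\qquad\text{where }\nu^k:=u^{k-1}-\bar u^k-q^k. \tag{12}$$

For $r_k>0$, (10) defines $q^k$. For $r_k=0$, its existence follows from (3) and the sum rule for normal cones.

**Proposition 2** *For Problem 1 and each optimal control $u^*$ there is $c_*>0$, independent of the parameters, such that*

$$\|u^k-u^*\|^2+\|u^k-u^{k-1}\|^2\le\|u^{k-1}-u^*\|^2+c_*(r_k+\varepsilon_k). \tag{13}$$

*Under (9), $(y^k,u^k)$ converges weakly to an optimal process $(y^*,u^*)$. For this limit put*

$$e_k=\bar u^k-u^*,\qquad v_k=A^{-1}e_k,\qquad P_k=\sum_{j=1}^kq^j,\qquad Z=\{a<u^*<b\}.$$

*Then $P_k+e_k$ has a finite limit a.e. on $Z$. Moreover, there is a set $\mathbb K\subset\mathbb N$, meeting every interval $[2^m,2^{m+1})$, along which*

$$\max_{k\le j\le4k}\|e_j-e_k\|\to0, \tag{14}$$

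$$k\|Cv_k\|^2_{\mathcal H}\to0,\qquad\|P_k\|\le ck,\qquad\int_\Omega|P_ke_k|\le c. \tag{15}$$

**Remark 1** *In Method 2, suppose that $\sum_i(r_{(i)}+\varepsilon_{(i)})<\infty$ and $2c_*(r_{(i)}+\varepsilon_{(i)})\le\delta_i^2$. By (13), every step of level $i$ except the last lowers $\|u^k-u^*\|^2$ by at least $\delta_i^2/2$, and the last steps raise it by a summable amount. Hence each level terminates and (9) holds.*

The main tool is a statement about harmonic functions in the plane. If $P$ is harmonic near the compact support of $v$, then $\int P\Delta v=0$. We show that, asymptotically, this orthogonality holds on every compact set on which $P$ stays bounded, however irregular that set is.

**Proposition 3** *Let $p>2$ and $0<\beta\le1$. Let $\mathcal O\subset\mathbb R^2$ be open and $E\subset\mathcal O$ compact. Let $P_k$ be harmonic in $\mathcal O$ with $|P_k|\le M$ on $E$. Let $v_k\in W^{2,p}(\mathbb R^2)$ have compact support in $\mathcal O$ and tend to zero uniformly. If*

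$$\sup_k\int\big(|\Delta v_k|^p+|P_k|^\beta|\Delta v_k|\big)<\infty, \tag{16}$$

*then $\int_EP_k\Delta v_k\to0$.*

**Theorem 1** *For Problem 2, under (9) and for every $u^0\in U_{ad}$, the controls $u^k$ converge to the optimal control $u^*$ strongly in $L_p(\Omega\setminus\Sigma)$.*

**Theorem 2** *Assume in addition either case (a) of Proposition 1, or case (b) with $G=Y$. Then $(y^k,u^k)\to(y^*,u^*)$ strongly in $Y\times L_p(\Omega)$.*

**Theorem 3** *Let $n\ge7$, $2<p<(n+2)/4$, and*

$$\Omega=\{|x|<2\},\quad\omega=\{1<|x|<2\},\quad Cy=y|_\omega,\quad G=Y,\quad f=0,\quad\kappa_d=0.$$

*There are bounds $a\le0\le b$ in $L_p(\Omega)$, vanishing on $\omega$, and $u^0\in U_{ad}$ with the following property. For every choice of $r_k\in[0,1]$, Method 1 with $\varepsilon_k=0$ produces controls which converge weakly, but have no subsequence converging strongly in $L_2(\Omega)$.*

We do not decide the dimensions $3\le n\le6$. Nor do we decide exponents $p\ge(n+2)/4$, in particular bounded $a,b$, in any dimension $n\geq3$.

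Several ideas used below have a history. Bounding point values of holomorphic functions through the Cauchy transform of an annihilating measure is standard in weighted approximation (see Brennan, 1973), and Lemma 1 is a localized estimate of this kind. The cutoff in the proof of Proposition 3 is in the spirit of the Ahlfors mollifier (Bers, 1965). That proposition resembles the div-curl lemma of Conti, Dolzmann, Müller (2011), which requires equi-integrable products, whereas ours may concentrate. The chain of quarter circles in Section 5 follows Genel, Lindenstrauss (1975) and Hundal (2004). The task here is to realize it with a fixed equation and observation, by the choice of pointwise bounds alone.

## 4. Proofs

### 4.1. Estimates for the iterates

**Proof of Proposition 2:** We first bound $q^k$, as in Hettich, Kaplan, Tichatschke (1997). Comparing the minimum of $\Psi_k$ with $\Psi_k(\tilde y,\tilde u)$ gives $r_k\|q^k\|^2\le c$, so $\bar y^k$ is bounded in $Y$. If $q^k\neq0$, insert $y=\tilde y+\delta A^{-1}q^k/\|q^k\|$ in (11), with a fixed small $\delta>0$. By (10) and (12),

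$$\delta\|q^k\|\le c-((q^k,\tilde u-\bar u^k))\le c-((u^{k-1}-\bar u^k,\tilde u-\bar u^k))\le c.$$

In particular $\|P_k\|\le ck$.

Let $(y^*,u^*)$ be any optimal process. By (3) there is $q^*\in L_2(\Omega)$ such that, for all $(y,u)\in G\times U_{ad}$,

$$((Cy^*-\kappa_d,C(y-y^*)))_{\mathcal H}\ge((q^*,A(y-y^*))),\qquad((q^*,u-u^*))\ge0. \tag{17}$$

Put $e_k=\bar u^k-u^*$, $d_k=\bar y^k-y^*$ and $l_k=((Cy^*-\kappa_d,Cd_k))_{\mathcal H}$. Since $Ad_k=e_k-r_kq^k$, (17) and (11) with $y=y^*$ give

$$-cr_k\le l_k\le l_k+\|Cd_k\|_{\mathcal H}^2\le((q^k,e_k)).$$

Further, $\nu^ke_k\ge0$ a.e., and

$$2((q^k+\nu^k,e_k))=\|u^{k-1}-u^*\|^2-\|e_k\|^2-\|\bar u^k-u^{k-1}\|^2.$$

With (8) and the boundedness of $U_{ad}$, this proves (13). Under (9), the same relations show that $\|u^k-u^*\|$ converges and that

$$\sigma_k:=r_k+\varepsilon_k+|l_k|+\|Cd_k\|_{\mathcal H}^2+|((q^k,e_k))|+((\nu^k,e_k))$$

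is summable. Weak cluster points are feasible by (10). They are optimal because the excess of the objective at $\bar y^k$ is $2l_k+\|Cd_k\|^2_{\mathcal H}\to0$. The lemma of Opial (1967) gives weak convergence. From now on $(y^*,u^*)$ is the limit.

Inequality (11) for step $j$, with $y=\bar y^k$, reads

$$((q^j,Ad_k-Ad_j))\le l_k-l_j+((Cd_j,Cd_k-Cd_j))_{\mathcal H}.$$

Hence

$$((q^j,e_k))\le c(\sigma_j+\sigma_k)\quad\text{for all }j,k. \tag{18}$$

Let $\mathbb K$ consist of one minimizer of $\sigma_k$ from each interval $[2^m,2^{m+1})$. Then $k\sigma_k\to0$ along $\mathbb K$. As $\|Cv_k\|_{\mathcal H}\le\|Cd_k\|_{\mathcal H}+cr_k$, the first assertion of (15) follows. By (12) and (18),

$$\|\bar u^j-\bar u^k\|^2-\|u^{j-1}-\bar u^k\|^2\le2((q^j+\nu^j,e_k-e_j))\le c(\sigma_j+\sigma_k).$$

Summing and using (8), we get $\|e_j-e_k\|^2\le c\sum_{i\ge k}\sigma_i+ck\sigma_k$ for $k\le j\le4k$. This proves (14).

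Now put $N_k=\sum_{j\le k}\nu^j$. The definition of $\nu^j$ gives

$$P_k+N_k+e_k=h_k:=u^0-u^*+\sum_{j=1}^{k-1}(u^j-\bar u^j), \tag{19}$$

and $h_k$ converges in $L_2(\Omega)$ and a.e. The function $\mu=\sum_j\nu^je_j$ is integrable. Since $\nu^j>0$ forces $\bar u^j=b$, and $\nu^j<0$ forces $\bar u^j=a$, we have

$$\nu^je_j\ge|\nu^j|\min\{u^*-a,\,b-u^*\}.$$

So $N_k$, and with it $P_k+e_k$, converges a.e. on $Z$.

Finally, $\nu^je_k\le\nu^je_j$ by (12), so (19) gives $P_ke_k\ge(h_k-e_k)e_k-\mu$. Thus $(P_ke_k)^-$ is bounded in $L_1(\Omega)$. By (18), $\int P_ke_k\le c$ along $\mathbb K$. This proves the last assertion of (15). ∎

### 4.2. Harmonic functions in the plane

We identify $\mathbb R^2$ with $\mathbb C$, write $B(z,R)$ for a disc, and put $B_R=B(0,R)$. In the next two lemmas, $P$ is harmonic in an open set $\mathcal O\supset\bar B_3$, the function $v\in W^{2,p}(\mathbb R^2)$ has compact support in $\mathcal O$, and

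$$|\nabla v(0)|\le1,\qquad|P|\le K\text{ on }B_1,\qquad\int_{B_R}\big(|D^2v|^p+|P|^\beta|\Delta v|\big)\le KR^2\ \text{ for }R\ge1. \tag{20}$$

The constants in these lemmas depend only on $p,\beta,K$.

**Lemma 1** *There is $\alpha=\alpha(p,\beta)>0$ such that*

$$|\nabla P(z)|^\alpha|\nabla v(z)|\le c|z|^2\quad\text{for }z\in\mathcal O,\ |z|\ge1/2.$$

**Proof:** Put $m=1+3/\theta$ and $\alpha=\beta\theta/(8(2m+7))$. The function $F=\partial_1P-i\partial_2P$ is holomorphic, and $w=\partial_1v-i\partial_2v$ satisfies $\bar\partial w=\frac12\Delta v$. For $R\ge1/2$ and $z,z'\in B_{2R}$, Morrey's inequality gives

$$|w(z)-w(z')|\le cR^{1-\theta}|z-z'|^\theta,\qquad|w(z)|\le cR. \tag{21}$$

Let $h(z)=|z|^{-2}e^{1/|z|}$, so that $\Delta\log h=|z|^{-3}$. On $\{|z|\ge1/2\}$ the function

$$\Xi=h|F|^\alpha|w|,$$

extended by zero outside $\mathcal O$, is continuous with compact support. Let its maximum $S$ be attained at $z_0$, and put $R=|z_0|$. We have to bound $S$. Since $|F|\le c$ on $\bar B_{3/4}$, we may assume $R>3/4$.

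Suppose that $S$ is large. Put $T=|F(z_0)|$ and $\tau=T^{-\alpha}$. By (21),

$$S\le\frac{c|w(z_0)|}{R^2\tau}\le\frac c{R\tau}.$$

Therefore $\tau\le c/S$ is small, $R\le1/\tau$, and $|w(z_0)|\ge\tau$.

On $B(z_0,\tau^{3/\theta})$, (21) gives $|w-w(z_0)|\le c\tau^2\le|w(z_0)|/2$. So this disc lies in $\mathcal O$, and the maximality of $S$ implies $|F|\le cT$ on it. By Cauchy's estimate, on the smaller disc $B=B(z_0,\tau^m)$,

$$|F-F(z_0)|\le c\tau T\le T/2.$$

Thus the derivative of $P$ in a fixed direction is at least $T/2$ on $B$, and $B\cap\{|P|\le T^{1/2}\}$ has area at most $cT^{-1/2}$. By (20), $\|\Delta v\|_{L_p(B)}\le c\tau^{-1}$. Estimating separately on that set and on its complement, we obtain

$$\|\Delta v\|_{L_1(B)}\le c\tau^{-1}T^{-1/4}+c\tau^{-2}T^{-\beta/2}\le c\tau^{-2}T^{-\beta/4}.$$

Consider the area integral

$$w_1(z)=\frac1{2\pi}\int_B\frac{\Delta v(\zeta)}{z-\zeta}.$$

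Splitting it at $|z-\zeta|=t:=T^{-\beta/8}$ gives

$$|w_1|\le ct^\theta\|\Delta v\|_{L_p(B)}+t^{-1}\|\Delta v\|_{L_1(B)}\le c\tau^{-2}T^{-\beta\theta/8}=c\tau^{2m+5}.$$

The function $w-w_1$ is holomorphic in $B$, and $|w|\ge\tau/2$ on $\bar B$. Hence $\log(|F|^\alpha|w|)$ differs on $\bar B$ from a harmonic function by at most $c\tau^{2m+4}$. Also, $\Delta\log h\ge\tau^3/8$ on $B$. So the mean of $\log\Xi$ over $\partial B$ is at least

$$\log S+\tau^{2m+3}/32-c\tau^{2m+4}.$$

For small $\tau$ this exceeds $\log S$, a contradiction. ∎

**Lemma 2** *If $T:=\max_{\bar B_2}|\nabla P|$ exceeds a suitable constant, then*

$$\min_{\bar B_3}|\nabla v|+\min_{\bar B_3}|v|\le cT^{-\alpha}.$$

**Proof:** The maximum $T$ is attained at a point $z_1$ with $|z_1|=2$. Lemma 1 at $z_1$ bounds the first term. For the second, define on $\mathcal O$

$$s(z)=\Big(1+\log\frac{|F(z)|}{T}-\frac4\alpha\log\frac{|z|}2\Big)^+\ \text{ for }|z|\ge\tfrac12,\qquad s=0\ \text{ on }B_{1/2}.$$

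For large $T$, $s$ vanishes on $B_{3/4}$. Hence it is subharmonic and locally Lipschitz in $\mathcal O$, and $s(z_1)=1$. Where $s>0$, Lemma 1 gives

$$s|\nabla v|\le cT^{-\alpha}se^{-\alpha s}|z|^{-2}\le cT^{-\alpha}|z|^{-2}.$$

Testing $\Delta s\ge0$ with $v^2s$, we get

$$\int|\nabla(vs)|^2=\int\nabla s\cdot\nabla(v^2s)+\int s^2|\nabla v|^2\le cT^{-2\alpha}.$$

As $vs=0$ on $B_{1/2}$, Poincaré's inequality yields $\int_{B_3}|v|s\le cT^{-\alpha}$. The mean value inequality on $B(z_1,1)$ gives $\int_{B_3}s\ge\pi$, and the assertion follows. ∎

**Proof of Proposition 3:** Assume $M>0$, and put

$$\delta_k=\|v_k\|_\infty^{1/2}+\tfrac1k,\qquad O_k=\{x\in\mathcal O:|P_k(x)|<2M\},$$

$$\rho_k(x)=\min\{\delta_k,\operatorname{dist}(x,\mathbb R^2\setminus O_k)\}.$$

The function $\rho_k$ is 1-Lipschitz and positive on $E$. We take $k$ so large that the closed $3\delta_k$-neighbourhood of $E$ lies in $\mathcal O$.

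Fix $\lambda\ge1$. Let $A_k$ be the set of $x\in E$ at which the Hardy–Littlewood maximal function of $|D^2v_k|^p+|P_k|^\beta|\Delta v_k|$ is at most $\lambda^p$. By (16), the Calderón–Zygmund inequality and the maximal theorem, $|E\setminus A_k|\le c\lambda^{-p}$.

We claim that there is $c_0=c_0(p)\geq1$ with the following property. If $x\in E$ is a density point of $E$, then for all sufficiently large $k$ with $x\in A_k$,

$$|v_k|\le c_0\lambda\rho_k(x)^2\quad\text{on }B(x,\rho_k(x)). \tag{22}$$

Write $\rho=\rho_k(x)$. If $\rho=\delta_k$, (22) is obvious. Otherwise $|P_k(x_1)|=2M$ at some point with $|x_1-x|=\rho$. The mean value property on $B(x_1,\rho)$ gives

$$2M\le M+\frac{|B(x,2\rho)\setminus E|}{\pi\rho^2}\,\sup_{B(x,2\rho)}|P_k|.$$

The fraction tends to zero, while $|P_k(x)|\le M$. So for $P(z)=P_k(x+\rho z)$, the number $\max_{\bar B_2}|\nabla P|$ tends to infinity along these $k$.

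Put $V(z)=\rho^{-2}v_k(x+\rho z)$ and $L=1+|\nabla V(0)|$. The pair $P$, $V/L$ satisfies (20) with $K=2M+\pi\lambda^p$. By Lemma 2, for large $k$, the minima of $|V|$ and $|\nabla V|$ on $\bar B_3$ are at most $L/2$. By Morrey's inequality, the oscillation of $\nabla V$ on $\bar B_3$ is at most $c(p)\lambda$. Hence $L-1\le L/2+c(p)\lambda$. It follows that $|V|\le c_0\lambda$ on $B_3$, which proves the claim.

Let $E_k$ be the set of all $x\in E$ satisfying (22). By the claim and dominated convergence, $|A_k\setminus E_k|\to0$. Let $R_k$ be the $\delta_k$-neighbourhood of $E$ with $E_k$ removed. Since $E$ is compact,

$$\limsup_k|R_k|\le c\lambda^{-p}. \tag{23}$$

Choose a maximal family of points $x_i\in E_k$ for which the discs $B(x_i,\rho_k(x_i)/20)$ are disjoint. It is finite, and the discs $B(x_i,\rho_k(x_i)/4)$ cover $E_k$. On $B(x_i,\rho_k(x_i)/2)$ the function $\rho_k$ is comparable to $\rho_k(x_i)$, so these larger discs have bounded overlap. Take $\phi\in C_c^\infty(B_{1/2})$ with $0\le\phi\le1$ and $\phi=1$ on $B_{1/4}$, and set

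$$\eta(x)=1-\prod_i\Big(1-\phi\Big(\frac{x-x_i}{\rho_k(x_i)}\Big)\Big).$$

Then $\eta=1$ near $E_k$. On the support of $\eta$, with $c$ independent of $\lambda$ and $k$,

$$\rho_k|\nabla\eta|+\rho_k^2|\Delta\eta|\le c,\qquad|P_k|+\rho_k|\nabla P_k|\le cM,\qquad|v_k|\le c\lambda\rho_k^2.$$

Green's formula gives

$$\Big|\int\eta P_k\Delta v_k\Big|=\Big|\int v_k(2\nabla\eta\cdot\nabla P_k+P_k\Delta\eta)\Big|\le cM\lambda|R_k|.$$

By Hölder's inequality, replacing $\eta$ by the indicator of $E$ changes the left side by at most $cM|R_k|^{1-1/p}$. With (23),

$$\limsup_k\Big|\int_EP_k\Delta v_k\Big|\le cM\lambda^{1-p}.$$

It remains to let $\lambda\to\infty$. ∎

### 4.3. Strong convergence for Problem 2

We use the notation of Proposition 2. Since $|e_k|$ and $|u^k-u^*|$ are dominated by $b-a\in L_p(\Omega)$, it suffices by (8) and (14) to prove that $e_k\to0$ in measure along $\mathbb K$ on the set in question. From now on $k\in\mathbb K$.

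On each of the sets $\{u^*=a\}$ and $\{u^*=b\}$ the functions $e_k$ have a fixed sign. There, weak convergence implies convergence in $L_1$.

By Egorov's theorem, any measurable part of $Z$ is exhausted, up to a null set, by compact sets $E$ on which the $e_k$ are uniformly bounded and $P_k+e_k$ converges uniformly to a bounded function. On such a set $|P_k|\le M$ for large $k$, and $\int_E(P_k+e_k)e_k\to0$ by weak convergence. So $\int_Ee_k^2\to0$ follows once we show that

$$\int_EP_ke_k\to0. \tag{24}$$

**Proof of Theorem 1:** Let $E\subset Z\setminus\Sigma$ be as above. By (4) and (11), $((P_k,\Delta\phi))=0$ for every $\phi\in Y$ vanishing near $\Sigma$. If $\zeta$ is smooth and vanishes near $\Sigma$, then for all $\phi\in Y$,

$$((\zeta P_k,\Delta\phi))=-((P_k,2\nabla\zeta\cdot\nabla\phi+\phi\Delta\zeta)).$$

This shows first that $\zeta P_k\in H_0^1(\Omega)$ for all such $\zeta$, and then that $\zeta P_k\in Y\subset C(\bar\Omega)$. Hence $P_k$ is harmonic in $\Omega\setminus\Sigma$ and vanishes continuously on $\Gamma\setminus\Sigma$.

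Next we cut $v_k$ off near $\Sigma$. Put $t=k^{-\gamma/4}$. By (5) and (15), $|v_k|+|\nabla v_k|\le ct^2$ on $\Sigma$. Let $\chi_k$ be smooth, equal to $0$ where $\operatorname{dist}(\cdot,\Sigma)\le t$ and to $1$ where $\operatorname{dist}(\cdot,\Sigma)\ge3t$, with $|D^j\chi_k|\le ct^{-j}$ for $j\le2$. Set $w_k=\chi_kv_k$.

Extend $v_k$ boundedly to $W^{2,p}(\mathbb R^2)$. On a disc $B$ of radius $4t$ centred on $\Sigma$, Morrey's inequality gives

$$t^{-2}|v_k|+t^{-1}|\nabla v_k|\le c\big(1+t^{-2/p}\|D^2v_k\|_{L_p(B)}\big).$$

We integrate the $p$-th power and sum over the discs centred at a maximal $t$-separated subset of $\Sigma$. This yields $\|\Delta w_k\|_p\le c$.

Outside the layer $\{t<\operatorname{dist}(\cdot,\Sigma)<3t\}$ we have $|\Delta w_k|\le|e_k|$. On the layer we use Hölder's inequality and (6). By (15),

$$\int_\Omega|P_k|^\beta|\Delta w_k|\le\int_\Omega(1+|P_k|)|e_k|+c\|P_k\|^\beta\|\Delta w_k\|\,t^{\gamma(1-\beta)/2}\le c+ck^{\beta-\gamma^2(1-\beta)/8}.$$

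This is bounded if $\beta>0$ is small. Also, $w_k\to0$ uniformly, because $Y$ is compactly embedded in $C(\bar\Omega)$.

Finally we remove the boundary by reflection. A conformal map of the unit disc onto $\Omega$ extends to a $C^1$-diffeomorphism of the closures (Pommerenke, 1992, Theorem 3.5). If $\Sigma$ meets $\Omega$, let $\Phi$ be such a map with $\Phi(0)\in\Sigma$. Otherwise let $\Phi$ map the upper half-plane conformally onto $\Omega$, with $\Phi(\infty)\in\Sigma$. In both cases $\Phi'$ is bounded, and

$$\Delta(w_k\circ\Phi)=|\Phi'|^2(\Delta w_k)\circ\Phi.$$

Extend $w_k\circ\Phi$ and $P_k\circ\Phi$ by odd reflection in the unit circle or the real axis. Let $\mathcal O$ be the complement of $\Phi^{-1}(\Sigma)$ and its mirror image. The extension of $P_k\circ\Phi$ is harmonic in $\mathcal O$ by the reflection principle. The extension of $w_k\circ\Phi$ has compact support in $\mathcal O$. It is of class $C^1$, so its Laplacian has no singular part, and this Laplacian is bounded in $L_p(\mathbb R^2)$.

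The integrals of $|P_k|^\beta|\Delta w_k|$ and $P_k\Delta w_k$ are conformally invariant. So Proposition 3 applies on $\Phi^{-1}(E)$. Since $\Delta w_k=-e_k$ on $E$ for large $k$, we obtain (24). ∎

**Proof of Theorem 2:** In case (a), $|\Sigma|=0$, and Theorem 1 gives convergence of the controls. In case (b), $|\partial\omega|=0$, so it remains to prove (24) for $E\subset Z\cap\omega$.

As $G=Y$, (11) and (17) show that $Q_k=P_k-kq^*$ belongs to $Y$, and that $AQ_k$ equals $\sum_{j\le k}d_j$ on $\omega$ and zero elsewhere. Hence $\|AQ_k\|\le c\sqrt k$. By (17), $q^*=0$ a.e. on $Z$. So the truncation

$$T_k=\max\{-M,\min\{M,Q_k\}\}$$

equals $P_k$ a.e. on $E$. It satisfies $\|\nabla T_k\|^2=((AQ_k,T_k))\le c\sqrt k$. By interpolation and (15),

$$\|\nabla v_k\|^2_{L_2(\omega)}\le c\|v_k\|_{L_2(\omega)}\|v_k\|_{H^2(\omega)}=o(k^{-1/2}).$$

Therefore, for $\zeta\in C_c^\infty(\omega)$,

$$\int\zeta T_ke_k=\int\nabla(\zeta T_k)\cdot\nabla v_k\to0.$$

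Since $|T_ke_k|\le M(b-a)$, we may let $\zeta$ decrease to the indicator of $E$, and (24) follows. In both cases the states converge by (8) and (10). ∎

## 5. An example in higher dimensions

This section proves Theorem 3. Let $D$ be the open unit ball, $V=\{1/2\le|x|\le1\}$, and $Su=(A^{-1}u)|_\omega$. The linear space

$$\mathcal K=\{\Delta v:\ v\in C^1(\mathbb R^n),\ v=0\text{ outside }D,\ \Delta v\in L_\infty\}$$

lies in the kernel of $S$. Fix $\chi\in C_c^\infty(D)$ with $\chi=1$ for $|x|\le1/2$. Let $\mathcal N$ be the Newtonian potential, normalized by $\Delta\mathcal Ng=g$.

Write $x=(x',x'')\in\mathbb R^2\times\mathbb R^{n-2}$ and $\xi=x/|x|^2$. For a harmonic polynomial $H$ on $\mathbb R^2$, the Kelvin transform

$$\hat H(x)=|x|^{2-n}H(\xi')$$

is harmonic for $x\ne0$. We shall use the Runge–Walsh theorem: a function harmonic near a compact set with connected complement can be approximated uniformly on that set by harmonic polynomials (see Gardiner, 1995, Chapter 1).

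### 5.1. Small corrections near a pole

**Lemma 3** *Let $H$ be non-constant, $|z|\le1/4$, $Q=\hat H(\cdot-z)$, and let $\ell$ be a ray issuing from $z$. Let $u\in\mathcal K$ vanish near $z$, and let $\epsilon>0$. Then there is a function $s$, supported in $V\cup\{x\in\bar D:\operatorname{dist}(x,\ell)\le\epsilon\}$, such that $u+s$ belongs to $\mathcal K$ and vanishes near $\ell$, and*

$$\|s\|_p<\epsilon,\qquad\int(Qs)^-<\Big(\int Qu\Big)^++\epsilon.$$

**Proof:** In this proof $\xi=(x-z)/|x-z|^2$. Let $N=\deg H$, and let $\Pi$ be the space of polynomials on $\mathbb R^n$ of degree at most $N$. For bounded, compactly supported $g$ vanishing near $z$, put

$$\Lambda_g(\Theta)=\int|x-z|^{2-n}\Theta(\xi)g(x)\,dx,\qquad\Theta\in\Pi.$$

Expanding

$$|z+\zeta-x|^{2-n}=|x-z|^{2-n}\big(1-2\zeta\cdot\xi+|\zeta|^2|\xi|^2\big)^{1-n/2}$$

in powers of $\zeta$ shows that $\Lambda_g=0$ implies $\mathcal Ng(z+\zeta)=O(|\zeta|^{N+1})$. We shall find a small $h$ with $\Lambda_h=-\Lambda_u$.

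First we determine the elements of $\Pi$ which vanish on

$$\mathcal Z=\{(\xi',t)\in\mathbb R^2\times\mathbb R^{n-2}:\ H(\xi')=0,\ 1<|t|<2\}.$$

The leading part of $H$ changes sign across $N$ distinct lines, so $H$ has zeros tending to infinity in each of these directions. If a non-zero polynomial on $\mathbb R^2$ of degree at most $N$ vanishes on $\{H=0\}$, its leading part vanishes on these lines. It therefore has degree $N$ and is proportional to the leading part of $H$. Subtracting a multiple of $H$ lowers the degree, and hence leaves zero. Apply this for each fixed $t$. The terms of degree $N$ in $\xi'$ do not depend on $t$, so the elements of $\Pi$ vanishing on $\mathcal Z$ are exactly the constant multiples of $H$.

Hence there are points $\zeta_1,\dots,\zeta_d\in\mathcal Z$, and a point $\zeta_0$ with $H>0$ and $1<|t|<2$, whose evaluations form a basis of the dual of $\Pi$. Let $\mu_i$ be the normalized indicator of the ball $B(\zeta_i,\delta)$. For small $\delta$ and $R\ge1$ there is $\mu=\sum_ic_i\mu_i$, with coefficients bounded independently of $\delta$ and $R$, such that

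$$\int\Theta\mu=-\Lambda_u\big(\Theta(\xi',\xi''/R)\big)\quad\text{for all }\Theta\in\Pi.$$

Define

$$h(x)=|\xi|^{n+2}R^{2-n}\mu(\xi',\xi''/R).$$

Since $dx=|\xi|^{-2n}d\xi$, we have $\Lambda_h=-\Lambda_u$ and $\int(Qh)^-=\int(H\mu)^-$. Now $\int H\mu=-\int Qu$, while $H\mu_0\ge0$ and $\int|H|\mu_i\le c\delta$ for $i\ge1$. Consequently

$$\int(Qh)^-\le\Big(\int Qu\Big)^++c\delta.$$

Fix $\delta$ with $c\delta<\epsilon/2$. On the support of $h$, $|\xi|$ is comparable to $R$. So this support shrinks to $z$ as $R\to\infty$, and

$$\|h\|_p^p\le cR^{4p-n-2}\to0. \tag{25}$$

This is where $p<(n+2)/4$ is needed.

Three cutoffs remain. Each changes the Laplacian by a function $g$ for which $\|g\|_p$ and $\int|Qg|$ can be made arbitrarily small.

First, put $v=\mathcal Nu+\chi\mathcal Nh$. This function vanishes outside $D$. The difference $\Delta v-u-h$ is supported in $V$ and tends to zero uniformly as $R\to\infty$. Fix $R$ large.

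Second, $v=\mathcal N(u+h)$ near $z$, so $v$ is harmonic there and of order $|x-z|^{N+1}$. Multiply it by a cutoff which vanishes for $|x-z|\le\sigma$ and equals one for $|x-z|\ge2\sigma$. The Laplacian changes by $O(\sigma^{N-1})$ on a set of volume $O(\sigma^n)$, on which $Q=O(\sigma^{2-n-N})$. So $\|g\|_p\to0$ and $\int|Qg|=O(\sigma)$. Fix $\sigma$ small.

Third, multiply by a similar cutoff at distance $\sigma'$ from $\ell$. The Laplacian changes by $O(\sigma'^{-2})$ on a set of volume $O(\sigma'^{\,n-1})$, which stays at a fixed distance from $z$. Since $n-1>2p$, both quantities tend to zero with $\sigma'$.

Let $u+s$ be the Laplacian of the resulting function. ∎

### 5.2. Construction of the bounds

Let $\mathcal C\subset[3,4]$ be a symmetric Cantor set of positive length. Define $h_i=\pm1$ on $\mathcal C$ according to the choice of the left or right interval in the $i$-th step of its construction. For $\xi'\in\mathcal C\times[0,1]$ define $R(\xi')$ by

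$$\int_{|\xi''|\le R(\xi')}|\xi|^{-4}\,d\xi''=1/|\mathcal C|.$$

This is possible since the integral over $\mathbb R^{n-2}$ diverges. The set

$$E=\{x:\ \xi'\in\mathcal C\times[0,1],\ |\xi''|\le R(\xi')\}$$

is compact and lies in $\{0<|x|\le1/3\}$.

The functions $g^{(i)}=|x|^{2-n}h_i(\xi_1)$ on $E$, extended by zero, are orthonormal, because $|x|^{4-2n}dx=|\xi|^{-4}d\xi$. They are bounded by a constant $M$. Since they tend weakly to zero, the correctors

$$\hat g^{(i)}=\Delta(\chi\mathcal Ng^{(i)})-g^{(i)}$$

tend to zero uniformly. The correctors are supported in $V$, and $g^{(i)}+\hat g^{(i)}\in\mathcal K$.

We shall select a subsequence $g_1,g_2,\dots$ of the $g^{(i)}$. Divide the quarter circle from $g_m$ to $g_{m+1}$ into $2^{m+5}$ equal arcs, and number all division points consecutively as $\varphi_0=g_1,\varphi_1,\dots$ For suitable $m$ and $\vartheta\in[0,\pi/2)$ we have

$$\varphi_j=\cos\vartheta\,g_m+\sin\vartheta\,g_{m+1},\qquad\text{and we put}\qquad\psi_j=\sin\vartheta\,g_m-\cos\vartheta\,g_{m+1}.$$

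If $\theta_j$ is the angle between $\varphi_j$ and $\varphi_{j+1}$, then $\sum_j\theta_j^2=\pi^2/128$, and

$$\varphi_j-\varphi_{j+1}=\sin\theta_j\,\psi_j+(1-\cos\theta_j)\varphi_j,\qquad((\psi_j,\varphi_l))\le0\ \text{ for }l\ge j. \tag{26}$$

For each harmonic polynomial $Q$ there is a number $w(Q)\ge1$ such that

$$|((Q,u))|\le w(Q)\|Su\|_{L_2(\omega)}\quad\text{for all }u\text{ supported in }\bar D. \tag{27}$$

Indeed, take $\zeta\in C_c^\infty(\Omega)$ with $\zeta=1$ near $\bar D$. Then $((Q,u))=((A(\zeta Q),A^{-1}u))$, and $A(\zeta Q)$ is supported in $\omega$.

**Lemma 4** *Let $0<\epsilon<1$ and $\epsilon_j=2^{-j}\epsilon$. There are a subsequence $\{g_m\}$, harmonic polynomials $Q_j$, and functions $s_j$ vanishing on $E$ and outside $\bar D$, such that, with $\eta_j=\epsilon_j/w(Q_j)$, we have for all $j\geq0$*

$$\|s_j\|_p\le\epsilon_j, \tag{28}$$

$$\max_E|Q_j-\psi_j|\le\epsilon_j,\qquad\sum_l\int(Q_js_l)^-\le\epsilon_j,\qquad\|S(\varphi_j+s_j)\|_{L_2(\omega)}\le\eta_j. \tag{29}$$

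**Proof:** We proceed in stages $j=0,1,\dots$, starting with all $s_l=0$. A function $g_m$ which has not yet been selected is replaced by zero in the formula for $\varphi_l$. At any time, only finitely many $\varphi_l$ and $s_l$ are non-zero.

Stage $i$ uses a number $t_i\in(0,1/4]$, the point $z_i=(0,0,t_i,0,\dots,0)$, the ray $\ell_i$ from $z_i$ in the positive $x_4$-direction, and the tube

$$T_i=\{x\in\bar D:\operatorname{dist}(x,\ell_i)\le t_i^3\}.$$

On $T_i$ we have $|x'|\le t_i^3$ and $|x|\ge t_i/2$. So the compact set $L_j=V\cup\bigcup_{i<j}T_i$ does not contain $0$, and $|\xi'|\le2$ on it. In particular it does not meet $E$.

Before stage $j$ we require that:

(i) all $s_l$ are supported in $L_j$ and satisfy (28) strictly;

(ii) $\varphi_l+s_l\in\mathcal K$ for $l\ge j$;

(iii) (29) holds strictly for all indices less than $j$.

The inequalities in (i) and (iii) survive small $L_p$-changes of finitely many $s_l$. All changes below are taken this small, and of total norm less than $2^{-j}$ in stage $j$.

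If $\psi_j$ involves a function $g_m$ not yet selected, select it far out in the sequence. Add its corrector to each $s_l$, with the coefficient which $g_m$ has in $\varphi_l$. This affects only indices $l\ge j$ and preserves (i)–(iii).

Let $\delta>0$. On $E$, the function $|x|^{n-2}\psi_j$ depends only on $\xi'$. It agrees with a function which is constant on each of finitely many disjoint closed rectangles covering $\mathcal C\times[0,1]$ and contained in $[3,4]\times[0,1]$. Apply Runge's theorem to these rectangles and the disc $\{|\xi'|\le2\}$, with the value zero on the disc. For small $\delta$ we obtain a non-constant $H$ with $|\hat H-\psi_j|<\delta$ on $E\cup L_j$. For small $t_j$ we have $z_j\notin E\cup L_j$, and $Q=\hat H(\cdot-z_j)$ still satisfies

$$|Q-\psi_j|<\delta\quad\text{on }E\cup L_j.$$

The inequality in (26) also holds for the truncated $\varphi_l$. Hence

$$\int Q(\varphi_l+s_l)\le\delta\|\varphi_l+s_l\|_1\ \text{ for }l\ge j,\qquad\int|Qs_l|\le\delta\|s_l\|_1\ \text{ for all }l.$$

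Apply Lemma 3, with the ray $\ell_j$, to each non-zero $\varphi_l+s_l$ with $l\ge j$, and add the resulting correction to $s_l$. For $l<j$, set $s_l$ equal to zero in a thin neighbourhood of $\ell_j$. If first $\delta$ and then the tolerances in Lemma 3 are small enough, the new $s_l$ are supported in $L_{j+1}$, and

$$\max_E|Q-\psi_j|<\epsilon_j,\qquad\sum_l\int(Qs_l)^-<\epsilon_j.$$

For some $\sigma>0$, the set $E$ and the supports of all $s_l$ now lie in $\{x\in\bar D:\operatorname{dist}(x,\ell_j)\ge\sigma\}$. This set has connected complement, and $Q$ is harmonic near it. So $Q$ can be replaced by a harmonic polynomial $Q_j$ for which both strict inequalities persist. The third inequality in (29) is strict because $\varphi_j+s_j\in\mathcal K$. This completes stage $j$.

Each $s_l$ converges in $L_p$ over the stages. The limits satisfy (28) and (29), by continuity and Fatou's lemma. ∎

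With $1_E$ the indicator of $E$, put

$$a=-2M1_E-\sum_ls_l^-,\qquad b=2M1_E+\sum_ls_l^+,\qquad u^0=\varphi_0.$$

By (28), $a,b\in L_p(\Omega)$. They vanish on $\omega$, and $U_{ad}$ contains $0$, $u^0$ and all $\varphi_j+s_j$. For $u\in U_{ad}$ we have $Q_ju\ge-\sum_l(Q_js_l)^-$ outside $E$. Thus (27) and (29) give

$$((\psi_j,u))\le w(Q_j)\|Su\|_{L_2(\omega)}+c\epsilon_j\quad\text{for all }u\in U_{ad}. \tag{30}$$

Here and below, $c$ is independent of $\epsilon$ and $j$.

### 5.3. Behaviour of the iterates

**Proof of Theorem 3:** The first Dirichlet eigenvalue of $\Omega$ is at least $n\pi^2/16>1$, so $\|S\|\le1$. Hence

$$\|Su^k\|_{L_2(\omega)}\le\|Cy^k\|_{L_2(\omega)}+\|Ay^k-u^k\|.$$

For $u\in U_{ad}$, convexity and minimality give $\Psi_k(y^k,u^k)+\|u^k-u\|^2\le\Psi_k(A^{-1}u,u)$. Since $r_k\le1$, it follows that

$$\|u^k-u\|^2+\tfrac12\|Su^k\|_{L_2(\omega)}^2\le\|u^{k-1}-u\|^2+\|Su\|_{L_2(\omega)}^2. \tag{31}$$

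Taking $u=0$ shows that $\|u^k\|\le1$ and $Su^k\to0$. So all weak cluster points are optimal, and by (31) the distance to each optimal control is non-increasing. Therefore $u^k$ converges weakly, and if a subsequence converged strongly, the whole sequence would.

Let $k_0=0$, and let $k_j$ be the first $k>k_{j-1}$ with $\|Su^k\|_{L_2(\omega)}\le2\eta_j$. Apply (31) with $u=\varphi_j+s_j$. By (29), the squared distance to this point does not increase in the steps $k_{j-1}<k<k_j$, and it increases by at most $\eta_j^2$ in step $k_j$. With (28),

$$\|u^{k_j}-\varphi_j\|^2\le\|u^{k_{j-1}}-\varphi_j\|^2+c\epsilon_j.$$

By (30), $((\psi_j,u^{k_j}))\le c\epsilon_j$ for $j\geq1$, and for $j=0$ this product is zero. As the $\varphi_j$ are unit vectors, (26) gives

$$\|u^{k_j}-\varphi_{j+1}\|^2-\|u^{k_j}-\varphi_j\|^2=2((u^{k_j},\varphi_j-\varphi_{j+1}))\le c\epsilon_j+\theta_j^2.$$

Adding these inequalities and choosing $\epsilon$ small, we obtain

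$$\|u^{k_j}-\varphi_j\|^2\le c\epsilon+\pi^2/128\le1/4\quad\text{for all }j.$$

So the iterates pass, in turn, within distance $1/2$ of each of the orthonormal functions $g_1,g_2,\dots$ The corresponding iterates are at least $\sqrt2-1$ apart. Hence $\{u^k\}$ does not converge strongly, and neither does any subsequence. ∎
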